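# The Two-Edge Connected Hop-Constrained Network Design Polytope with a Fixed Set of Demands: Finite Descriptions and Chvátal Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Two-edge connected Hop-constrained Network Design Problem (THNDP), each of $d$ given pairs of nodes, the demands, must be joined by two edge-disjoint paths of at most $L$ edges. We ask for which fixed sets of demands a finite list of types of partition inequalities describes the associated polytope on all graphs. We prove that such a list exists if and only if $L=2$, or $L=3$ and $d=1$. In every other case, including two rooted demands with $L=3$, there are graphs with $m$ edges on which any integer description needs coefficients of size $2^{\Omega(m)}$. For $L=2$, the worst-case coefficients are doubly exponential in $d$. The Chvátal rank of the standard formulation is bounded in terms of $d$ when $L=2$, whereas its worst case lies between $\Omega(m/\log m)$ and $O(m)$ when $L=3$ and $d\ge2$ is fixed. For $L=2$ and two rooted demands in a simple graph, we give an explicit complete description. It needs one additional class of inequalities, of Chvátal rank one.

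**Keywords:** network design; hop-constraints; facets; complete description; Chvátal rank

## 1. INTRODUCTION

Consider a graph $G=(N,E)$, an integer $L\ge2$, and a nonempty set $D$ of $d$ pairs of nodes, the *demands*. A node that belongs to a demand is a *terminal*, and any other node is a *Steiner node*. The demands are *rooted* if one node belongs to all of them. An *$L$-path* is a path with at most $L$ edges. A set $F\subseteq E$ is a *solution* if it contains two edge-disjoint $L$-paths between the nodes of each demand. The THNDP asks for a solution of minimum cost. It models networks in which traffic must still have a short route after a link fails. We write $P_G(D,L)$ for the convex hull of the incidence vectors of the solutions.

Huygens, Labbé, Mahjoub and Pesneau [15] formulate the problem for $L=2,3$ with cut and path-cut inequalities. They strengthen the formulation with double cut, triple path-cut, rooted-partition and rooted-opt-partition inequalities. All these inequalities are built in the same way. The nodes are split into a few classes, an edge receives a coefficient that depends on the classes of its ends, and some marked edges may receive a smaller one. The number of classes depends on $d$ and $L$, but not on the graph. Moreover, two demands are enough to produce the double cut and triple path-cut inequalities, each by one Chvátal–Gomory step.

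This suggests the following question. *If the demands are fixed and only the number of Steiner nodes grows, does the search for inequalities of this kind come to an end?* For fixed $D$ and $L$ the problem can be solved in polynomial time by enumeration, so NP-hardness does not decide the matter.

We answer the question for every $D$ and $L$. For $L=2$ the search always ends, and we carry it out for two rooted demands in a simple graph. For $L=3$ it fails as soon as there is a second demand, wherever that demand is placed. For $L\ge4$ it always fails. The same boundary separates bounded from exponential coefficients and, for $L=2,3$, bounded from almost linear Chvátal rank. Thus the two hop limits treated together in [15], which behave alike for one demand, differ sharply for two.

To our knowledge, complete descriptions on general graphs have been obtained only for one demand. Dahl [5] treats one path with $L\le3$, and Huygens et al. [16] treat two paths with $L=2,3$. Any number of paths is covered by Dahl et al. [7] for $L=2$ and by Bendali et al. [3] for $L=3$. Later work on several demands gives further valid inequalities and facet conditions; see [9] for node-disjoint paths and [10] for $k$ edge-disjoint paths. Studies of directed one-path models [6, 13] show that the facial structure becomes more involved from four hops on, so the case $L\ge4$ is the expected part of our classification.

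Without hop limits, Ball et al. [1] study directed Steiner tree polyhedra with two terminals, and Fischetti [12] finds facets of Steiner arborescence polyhedra with exponentially large coefficients. The closest analogue of our finiteness theorem is due to Conforti and Kaibel [4], who show that the facets of Steiner cut dominants with a fixed number of terminals are generated from a finite list. Their proof rests on laminar families of cuts, and ours is different. Other borrowed ideas are credited where they are used.

Graphs are finite, undirected and loopless. They may have parallel edges unless they are called simple. We write $T$ for the set of terminals, $W=N\setminus T$, $\tau=|T|\le2d$ and $m=|E|$. The set of edges between two disjoint node sets $V,V'$ is $[V,V']$, and $\delta(V)=[V,N\setminus V]$. The incidence vector of $F\subseteq E$ is $x^F$, with $x^e=x^{\{e\}}$, and $a(F)=\sum_{e\in F}a(e)$. Logarithms are to base 2.

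Section 2 states the main theorem. Section 3 treats two rooted demands with $L=2$, and Section 4 treats arbitrary demands with $L=2$. Section 5 constructs facets with exponential coefficients. Section 6 bounds the Chvátal rank and completes the proof of the main theorem. Section 7 lists what remains open.

## 2. FORMULATION AND TEMPLATES

Let $\{s,t\}\in D$. An *$st$-cut* is a set $\delta(V)$ with $s\in V$ and $t\notin V$. Given a partition $(V_0,\dots,V_{L+1})$ of $N$ with $s\in V_0$ and $t\in V_{L+1}$, the union of the sets $[V_i,V_j]$ with $|i-j|>1$ is an *$L$-$st$-path-cut*. Let $Q_G(D,L)$ be the polytope defined by

$$x(C)\ge2\quad\text{for all $st$-cuts } C,\ \{s,t\}\in D,\tag{1}$$

$$x(C)\ge2\quad\text{for all $L$-$st$-path-cuts } C,\ \{s,t\}\in D,\tag{2}$$

$$0\le x(e)\le1\quad\text{for all } e\in E.\tag{3}$$

Inequalities (3) are called *trivial*.

**Theorem 1** ([15, Theorem 3], [16])**.** *Let $L\in\{2,3\}$. The integer points of $Q_G(D,L)$ are the incidence vectors of the solutions. If $d=1$, then $Q_G(D,L)=P_G(D,L)$.*

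A *template* for $D$ consists of a finite index set $I$, a map $\iota:T\to I$, an integer $\alpha$, and integer weights $0\le w'_{ij}\le w_{ij}$ for each pair $\{i,j\}$ of distinct indices. To apply it to a graph, partition the nodes into possibly empty classes $V_i$, $i\in I$, with $t\in V_{\iota(t)}$ for all $t\in T$. Mark at most one edge in each $[V_i,V_j]$. Give this edge the coefficient $w'_{ij}$, and give the other edges of $[V_i,V_j]$ the coefficient $w_{ij}$. Edges inside a class get coefficient zero. The resulting inequality $ax\ge\alpha$ is an *instance* of the template.

The template is *valid* if, on every graph $G$, all its instances are valid for $P_G(D,L)$. For a given $D$, the inequalities used in the branch-and-cut algorithm of [15] come from finitely many templates.

For a rational polytope $P$, let $\kappa(P)$ be the least $K$ such that $P=\{x:Ax\ge b\}$ for some integer $A$ and $b$, with all entries of $A$ at most $K$ in absolute value.

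A *Chvátal–Gomory cut* for a polytope $Q$ is an inequality $ax\ge\lceil\beta\rceil$, where $a$ is integer and $ax\ge\beta$ holds on $Q$. Put $Q^{(0)}=Q$, and let $Q^{(r+1)}$ be the set of points that satisfy all such cuts for $Q^{(r)}$. The *Chvátal rank* of $Q$ is the least $r$ for which $Q^{(r)}$ is the convex hull of the integer points of $Q$.

**Theorem 2.** *Fix $D\neq\emptyset$ and $L\ge2$, and let $G$ range over all graphs that contain the terminals. The following statements are equivalent.*

*(i) There is a finite list of valid templates whose instances, together with (3), describe $P_G(D,L)$ for every $G$.*

*(ii) The numbers $\kappa(P_G(D,L))$ are bounded.*

*(iii) Either $L=2$, or $L=3$ and $d=1$.*

*If $L\in\{2,3\}$, they are also equivalent to the following.*

*(iv) The Chvátal rank of $Q_G(D,L)$ is bounded.*

We will use some elementary facts. Every superset of a solution is a solution. Hence $P_G(D,L)$ contains every point of $[0,1]^E$ that dominates one of its points. If it is full dimensional, each of its nontrivial facets is defined by an inequality $ax\ge\alpha$ with $a\ge0$ and $\alpha>0$. Every solution contains a solution with at most $2Ld$ edges. Finally, let $\Phi$ be a nonempty face of a polytope $P$, and let $x\in P\setminus\Phi$. Then every linear description of $P$ contains an inequality that is tight on $\Phi$ but not at $x$.

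## 3. TWO ROOTED DEMANDS WHEN $L=2$

In this section $G$ is simple, $L=2$ and $D=\{\{s,t_1\},\{s,t_2\}\}$. The variable of a missing edge is read as zero. Let $\Delta=\{st_1,st_2,t_1t_2\}$. For $x\in[0,1]^E$, $i=1,2$ and $v\in W$, put

$$p_i(v)=\min\{x(sv),x(vt_i)\},\qquad \sigma_i=\sum_{v\in W}p_i(v),\qquad \gamma_i=x(st_i)+\min\{x(st_{3-i}),x(t_1t_2)\}.$$

The path-cut inequalities with $V_0=\{s\}$ and $V_3=\{t_i\}$, together with the cut inequalities for $\delta(\{s\})$ and $\delta(\{t_i\})$, say precisely that

$$\gamma_i+\sigma_i\ge2,\qquad i=1,2.\tag{4}$$

Choose a node $v_0\in W$ and an edge $e_0$ in $S(v_0)$, where $S(v)=\{sv,vt_1,vt_2\}$. For every $v\in W\setminus\{v_0\}$ and $i=1,2$, choose $e_i(v)\in\{sv,vt_i\}$. We call

$$x(\Delta)+x(e_0)+\sum_{v\in W\setminus\{v_0\}}\bigl(x(e_1(v))+x(e_2(v))\bigr)\ge3\tag{5}$$

a *triangle path-cut inequality*. All these inequalities hold at $x$ if and only if

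$$x(\Delta)+\sigma_1+\sigma_2-\max\{p_1(v_0),p_2(v_0)\}\ge3\qquad\text{for all }v_0\in W.\tag{6}$$

In particular, they can be separated in $O(|N|)$ time.

**Theorem 3.** *Inequality (5) is a Chvátal–Gomory cut for $Q_G(D,2)$. If $G$ is complete and $|W|\ge2$, it defines a facet of $P_G(D,2)$.*

**Proof.** By symmetry, assume $e_0\in\{sv_0,v_0t_2\}$. On $Q_G(D,2)$, (4) gives

$$x(st_1)+x(t_1t_2)+\sigma_1\ge2,\qquad x(st_2)+x(st_1)+\sigma_2\ge2,\qquad x(st_2)+x(t_1t_2)+\sigma_2\ge2.\tag{7}$$

Add these inequalities, and use $p_1(v_0)\le1$, $p_2(v_0)\le x(e_0)$ and $p_i(v)\le x(e_i(v))$. It follows that twice the left-hand side of (5) is at least 5. This proves the first statement.

Now let $G$ be complete with $|W|\ge2$. Both $\Delta$ and the union of two sets $S(v)$ are solutions. Hence $E\setminus\{e\}$ is a solution for every edge $e$, and the polytope is full dimensional. Suppose that $bx=\beta$ holds for all solutions that are tight for (5).

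If $e$ has coefficient zero in (5), then $\Delta$ and $\Delta\cup\{e\}$ are tight, so $b(e)=0$. For $e\in\Delta$, the solution $(\Delta\setminus\{e\})\cup S(v_0)$ is tight. So $b$ takes a common value $\rho$ on $\Delta\cup\{e_0\}$, and $\beta=3\rho$.

For $v\neq v_0$, the tight solution $S(v_0)\cup S(v)$ gives $b(S(v))=2\rho$. If $e_1(v)=e_2(v)=sv$, then $b(sv)=2\rho$. Otherwise we may assume $e_1(v)=vt_1$. The tight solution $S(v_0)\cup\{st_1,sv,vt_2\}$ then gives $b(e_2(v))=\rho$, and hence $b(e_1(v))=\rho$. Thus $(b,\beta)$ is $\rho$ times the coefficient vector of (5). ∎

On a complete graph with $|W|\ge2$, Theorem 3 gives $3|W|4^{|W|-1}$ distinct facets. For this demand set, the facet defining double cut inequalities of [15] are instances of (5) in which all nodes $v\neq v_0$ make the same choice. The facet defining triple path-cut inequalities are instances in which each pair $(e_1(v),e_2(v))$ is $(sv,sv)$ or $(vt_1,vt_2)$. These two classes thus account for $O(|W|2^{|W|})$ of the facets. We now show that nothing beyond (5) is missing.

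**Lemma 1.** *Let $J$ be a finite set, and let $y_1,y_2\in[0,1]^J$ have integer sums. There is a random pair $(A_1,A_2)$ of subsets of $J$ such that $|A_i|=y_i(J)$ always holds and, for all $j\in J$,*

$$\Pr[j\in A_i]=y_i(j),\qquad \Pr[j\in A_1\cup A_2]=\max\{y_1(j),y_2(j)\}.$$

**Proof.** Consider the polytope of pairs $z_1,z_2\in[0,1]^J$ with $z_i(J)=y_i(J)$, with $z_1(j)\ge z_2(j)$ whenever $y_1(j)\ge y_2(j)$, and with $z_1(j)\le z_2(j)$ for the other $j$. It contains $(y_1,y_2)$, so it suffices to prove that it is integral.

Take a fractional point. Call $j$ *tied* if $z_1(j)=z_2(j)$ is fractional, and call every other fractional coordinate *loose*. If there are two tied indices, add $\varepsilon$ to both coordinates of one and subtract it from both coordinates of the other. If some $z_i$ has two loose coordinates, add $\varepsilon$ to one and subtract it from the other. Otherwise, since the sums are integers, there is one tied index, and one loose coordinate in each of $z_1,z_2$. Add $\varepsilon$ to the two tied coordinates and subtract it from the two loose ones. Each move is feasible for small $\varepsilon$ of either sign, so the point is not a vertex. ∎

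**Theorem 4.** *For a simple graph and two rooted demands, $P_G(D,2)$ is described by (1)–(3) and (5). In particular, $Q_G(D,2)$ has Chvátal rank at most one.*

**Proof.** Let $x\in[0,1]^E$ satisfy (4) and (6), and put $\eta=\min_{e\in\Delta}x(e)$. If $\eta=1$, then $x$ dominates the solution $\Delta$. So assume $\eta<1$, which by (4) implies $W\neq\emptyset$. Define

$$M=\max_{i,v}p_i(v),\qquad \mu=\max\bigl\{1-\eta,\ \min\{M,\sigma_1,\sigma_2\}\bigr\}\in(0,1],\qquad \sigma_i'=\sum_{v\in W}\min\{p_i(v),\mu\}.$$

**Claim.** For $i=1,2$ we have

(a) $\sigma'_i\ge\mu$,

(b) $\gamma_i+\sigma'_i\ge2$,

(c) $x(\Delta)+\sigma'_1+\sigma'_2\ge3+\mu$.

*Proof.* The definition of $\gamma_i$ gives

$$x(\Delta)-1\le\gamma_i\le1+\eta,\qquad \gamma_1+\gamma_2\le x(\Delta)+\eta.$$

By (4), $\sigma_i\ge1-\eta$. Hence $\sigma_i\ge\mu$, and (a) follows.

Suppose first that $\mu\ge M$. Then $\sigma_i'=\sigma_i$, and (b) is (4). If $\mu=1-\eta$, adding the two inequalities (4) gives (c). Otherwise $\mu=M$, and (c) follows from (6).

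Suppose now that $\mu<M$. Then $\mu=\min\{\sigma_1,\sigma_2\}$, say $\mu=\sigma_2$. So $\sigma_2'=\sigma_2$, and (b) holds for $i=2$. Also $M=p_1(v_0)$ for some $v_0$. We show that $x(\Delta)+\sigma'_1\ge3$. This gives (c), and it gives (b) for $i=1$ because $\gamma_1\ge x(\Delta)-1$.

If no other value $p_1(v)$ exceeds $\mu$, then $\sigma'_1=\sigma_1+\sigma_2-M$, and we use (6). If another one does, then $\sigma_1'\ge2\sigma_2$. The last two inequalities of (7) then give $x(\Delta)+2\sigma_2\ge4-x(st_2)\ge3$. □

Write $x=(1-\mu)x^\Delta+\mu x'$. Since $1-\mu\le\eta$, we have $x'\ge0$. It suffices to construct a random solution $F$ with $\Pr[e\in F]\le x'(e)$ for every edge $e$, because $x$ then dominates a point of $P_G(D,2)$.

Let $a,b,c$ be the values of $x'$ on $st_1,st_2,t_1t_2$, and put $r_i=\max\{0,2-\sigma_i'/\mu\}$. By (a), $r_i\le1$. By (b) and (c),

$$r_1\le a+\min\{b,c\},\qquad r_2\le b+\min\{a,c\},\qquad r_1+r_2\le a+b+c.\tag{8}$$

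(If some $r_i$ is zero, the last inequality follows from the first two.)

Let $J=W\cup\{*\}$. Put $y_i(*)=r_i$, and choose values $0\le y_i(v)\le\min\{p_i(v),\mu\}/\mu$ such that $y_i(J)=2$. Take $(A_1,A_2)$ from Lemma 1. For each $v\in A_i\cap W$, put $sv$ and $vt_i$ into $F$. Each such edge $e$ is used with probability at most $x(e)/\mu=x'(e)$.

It remains to supply an $st_i$-path inside $\Delta$ whenever $*\in A_i$. Assume $r_1\ge r_2$. Then $*$ lies in both sets with probability $r_2$, in $A_1$ alone with probability $r_1-r_2$, and never in $A_2$ alone. Note that any two edges of $\Delta$ contain both an $st_1$-path and an $st_2$-path.

CASE 1. $a\ge r_1-r_2$. Use $st_1$ when $*$ lies in $A_1$ alone. By (8), the remaining capacities $a-r_1+r_2$, $b$, $c$ have pairwise sums at least $r_2$ and total at least $2r_2$. After truncation at $r_2$, their total is still at least $2r_2$. They therefore dominate $r_2$ times a convex combination of the three two-edge subsets of $\Delta$. Use this combination when $*$ lies in both sets.

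CASE 2. $a<r_1-r_2$. Use $st_1$ on a part, of probability $a$, of the event that $*$ lies in $A_1$ alone. Use $\{st_2,t_1t_2\}$ on the rest of the event $*\in A_1$. This rest has probability $r_1-a\le\min\{b,c\}$.

In both cases, the two elements of $A_i$ provide two edge-disjoint 2-paths from $s$ to $t_i$. So $F$ is a solution. ∎

## 4. ARBITRARY DEMANDS WHEN $L=2$

When $L=2$, no useful edge joins two Steiner nodes. We exploit this to write the condition of validity as a system with a core of bounded size and many small blocks. Eliminating such blocks is an idea familiar from two-stage stochastic programming; compare Hemmecke and Schultz [14].

**Theorem 5.** *For every set $D$ of $d$ demands, there is a finite list of valid templates whose instances, together with (3), describe $P_G(D,2)$ for every graph $G$. The weights and right-hand sides can be taken at most $2^{2^{O(d\log(d+1))}}$.*

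**Proof.** Deleting edges or Steiner nodes amounts to setting variables to zero, and it turns instances into instances. So we may assume that $|W|\ge2d$ and that any two nodes are joined by at least three edges. The polytope is then full dimensional. Let $ax\ge\alpha$ define a nontrivial facet. We use two standard consequences.

(F1) If $0\le b\le a$ and $bx\ge\alpha$ is valid, then $b=a$.

(F2) If the two inequalities with coefficient vectors $(a,\alpha)\pm z$ are valid, then $z$ is a multiple of $(a,\alpha)$.

Order the edges between any two nodes by nondecreasing coefficient. Call a solution *normal* if it has no edge between Steiner nodes, touches at most $2d$ Steiner nodes, and contains between any two nodes either no edge, the first edge, or the first two edges. Every solution can be made normal by deleting edges and replacing edges by earlier parallel ones.

By (F1), $a$ therefore vanishes between Steiner nodes, and all edges between $u$ and $v$ other than the first have the same coefficient. So the inequality is encoded by $\alpha$ and two numbers $a_1(uv)\le a_2(uv)$ for each pair $uv$ that contains a terminal. Conversely, any numbers with $0\le a_1\le a_2$ encode an inequality, which is valid if all normal solutions satisfy it.

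**Claim 1.** The facet can be scaled so that $\alpha$ and all coefficients are integers not exceeding a number $K=2^{2^{O(d\log(d+1))}}$ that depends only on $d$.

*Proof.* For $v\in W$, let $y_v=(a_1(vt),a_2(vt))_{t\in T}\in\mathbb R^{2\tau}$. The edges at $v$ in a normal solution are recorded by a vector $\pi\in\{0,1\}^{2\tau}$, the *profile* of $v$. They contribute $\pi y_v$ to the left-hand side. There are $3^\tau$ possible profiles.

For each profile $\pi$, let $W_\pi$ consist of $2d$ Steiner nodes with the smallest values of $\pi y_v$. Let $W_0$ be the union of these sets. Collect $\alpha$ and the numbers belonging to pairs inside $T\cup W_0$ in a vector $y_0$. Its dimension is $n_0=2^{O(d)}$.

Keep these node sets and the edge orders fixed, and regard the encoding as unknown. Consider the homogeneous system

$$
\begin{aligned}
&0\le a_1(uv)\le a_2(uv) &&\text{for all pairs $uv$ containing a terminal},\\
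&a(F)\ge\alpha &&\text{for all normal solutions $F$ that touch no node of } W\setminus W_0,\\
&\pi y_v\ge\pi y_w &&\text{for all profiles $\pi$, all } v\in W\setminus W_0 \text{ and all } w\in W_\pi .
\end{aligned}\tag{9}
$$

Its coefficients are $0,\pm1$, and our facet satisfies it.

Every vector satisfying (9) encodes a valid inequality. Indeed, suppose a normal solution touches a node $v\in W\setminus W_0$ with profile $\pi$. Then some $w\in W_\pi$ is untouched. Moving the edges of $v$ to $w$ gives a normal solution and does not increase the left-hand side. After repeating this, the second line of (9) applies.

By (F2), the constraints of (9) that are tight at our facet determine it up to a scalar. Fix $v\in W\setminus W_0$. The tight constraints that involve $y_v$ involve only $y_v$ and $y_0$. Their $y_v$-parts have rank $2\tau$, since otherwise we could perturb $y_v$ alone and keep $\alpha>0$ fixed. Solving $2\tau$ independent ones by Cramer's rule gives

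$$q_vy_v=M_vy_0 .$$

Here $q_v\ge1$ and the entries of the matrix $M_v$ are integers of absolute value at most $H=(2\tau)!$.

Substitute these expressions into the remaining tight constraints, multiplying by $q_v$ when $y_v$ occurs. We get equations in $y_0$ alone, with integer coefficients of absolute value at most $(2\tau+1)H$. Their solution space is a line. By Cramer's rule again, we can scale $y_0$ to an integer vector with entries at most $n_0!\,((2\tau+1)H)^{n_0}$. A further multiplication by $H!$, which is divisible by every $q_v$, makes all the $y_v$ integer. All entries are then at most

$$H!\,n_0H\,n_0!\,((2\tau+1)H)^{n_0}=2^{2^{O(d\log(d+1))}}.\qquad\square$$

We now define a template. Each terminal forms its own class. Two Steiner nodes lie in the same class if they have the same vector $(a_1(vt))_{t\in T}$. There are at most $\tau+(K+1)^\tau$ classes. The right-hand side is $\alpha$, and the weights are as follows.

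- Between two Steiner classes, $w'=w=0$.
- Between singleton classes $\{u\}$ and $\{v\}$, one of them a terminal, $w'=a_1(uv)$ and $w=a_2(uv)$.
- Between a terminal $t$ and a class with at least two nodes, $w'$ and $w$ both equal the common value of $a_1(vt)$ on that class.

Only finitely many templates arise in this way. With the first edges marked, the instance on $G$ has coefficient vector at most $a$. By (F1), the next claim shows that this instance is our facet, which proves the theorem.

**Claim 2.** The template is valid.

*Proof.* Take an instance on any graph, with classes $V_i$, and a solution $F$ in that graph. Put $n_{ij}=\min\{2,|F\cap[V_i,V_j]|\}$. The left-hand side at $x^F$ is at least the number $\ell$ obtained by adding $0$, $w'_{ij}$ or $w'_{ij}+w_{ij}$ for each pair $\{i,j\}$, according as $n_{ij}$ is $0$, $1$ or $2$.

For a demand $\{s,t\}$, a 2-path between $s$ and $t$ either uses an edge of $[V_s,V_t]$ or has its middle node in a third class. Hence

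$$n_{st}+\sum_{i\neq s,t}\min\{n_{si},n_{it}\}\ge2.\tag{10}$$

We build an edge set $F^*$ in $G$. Between two singleton classes $i,j$ of $G$, take the first $n_{ij}$ edges. In each larger class $i$, pick two nodes $v,v'$. For each terminal $t$, take the first edge between $v$ and $t$ if $n_{it}\ge1$, and the first edge between $v'$ and $t$ if $n_{it}=2$.

Every class $i\neq s,t$ then supplies $\min\{n_{si},n_{it}\}$ edge-disjoint 2-paths between $s$ and $t$. By (10), $F^*$ is a solution. Therefore $\ell=a(F^*)\ge\alpha$. □ ∎

A doubly exponential bound cannot be avoided. The halving recurrence in the next proof comes from a knapsack example of Benchetrit et al. [2, Proposition 7]. Our task is to enforce it with only logarithmically many demands.

**Theorem 6.** *There is a constant $c>0$ such that, for every sufficiently large $d$ and a set $D$ of $d$ rooted demands, some simple graph $G$ with $2^{O(d)}$ edges satisfies $\kappa(P_G(D,2))\ge2^{2^{cd}}$.*

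**Proof.** Let $Z=\{p_i,q_i:0\le i\le n\}$, where $n\ge1$. Let $\mathcal C$ consist of the sets

$$\{p_0,q_0\},\qquad\{p_i,p_{i+1},q_{i+1}\},\qquad\{q_i,p_{i+1},q_{i+1}\}\qquad(0\le i<n).$$

Give $p_i$ and $q_i$ the weight $\omega_i$, where $\omega_0=1/2$ and $\omega_{i+1}=(1-\omega_i)/2$. Then $1/4\le\omega_i\le1/2$, the reduced denominator of $\omega_i$ is $2^{i+1}$, and every member of $\mathcal C$ has weight 1. Call a subset of $Z$ *bad* if it has at most three elements and contains no member of $\mathcal C$.

We need sets $Z_1,\dots,Z_d\subseteq Z$, none containing a member of $\mathcal C$, such that every bad set lies in one of them. To generate $Z_j$, take a uniformly random subset of $Z$ and delete the union of the members of $\mathcal C$ that it contains.

For a bad set $B$, at most 18 elements have an index within 1 of the index of an element of $B$. If the random subset meets these elements exactly in $B$, then $B\subseteq Z_j$. This has probability at least $2^{-18}$. There are at most $(2n+3)^3$ bad sets, so independent choices succeed with positive probability if

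$$(2n+3)^3\exp(-2^{-18}d)<1.$$

We can thus take $n=2^{\Theta(d)}$.

Let $G$ have nodes $s,t_1,\dots,t_d$ and $Z$. Its edges are all the $st_j$, all the $sz$ with $z\in Z$, and the $zt_j$ with $z\notin Z_j$. The demands are the pairs $\{s,t_j\}$. Fix at 1 all variables other than the $x(sz)$. The vertices of the resulting face correspond to the sets $X\subseteq Z$ contained in no $Z_j$. These include $Z$ and the members of $\mathcal C$.

Every such $X$ has at least four elements or contains a member of $\mathcal C$, so its weight is at least 1. The sets of weight 1 therefore span a face $\Phi$, which contains all members of $\mathcal C$ but not $Z$.

In any integer description of $P_G(D,2)$, some inequality is tight on $\Phi$ but not at $Z$. After the fixed values are substituted, it reads $\sum_zb(z)x(sz)\ge\beta$. Tightness on $\mathcal C$ gives

$$b(p_i)=b(q_i)=\beta\omega_i\quad(i<n),\qquad b(p_n)+b(q_n)=2\beta\omega_n .$$

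If $\beta=0$, the inequality is tight at $Z$. So $\beta\neq0$. Since $\beta\omega_{n-1}$ is an integer, $2^n$ divides $\beta$. Hence $|b(p_0)|\ge2^{n-1}$. ∎

## 5. FACETS WITH EXPONENTIAL COEFFICIENTS

We now turn to the cases in which statement (iii) of Theorem 2 fails. The idea is to make tight solutions impose equations of the forms $X=X'$, $Y=Y'$ and $X+Y=X'+Y'$ on the coefficients. Such equations can double a number repeatedly. Encoding arithmetic by three families of sums is familiar from three-way transportation polytopes; see De Loera and Onn [8].

Fix $n\ge1$, and put $\lambda_1(X,Y)=X$, $\lambda_2(X,Y)=Y$ and $\lambda_3(X,Y)=X+Y$. Consider the set of *points*

$$U=\{(2^i,0),\ (0,2^i),\ (2^i,2^i):0\le i\le n\}.$$

A *line of type $j$* is a line $\lambda_j=c$ of the plane that meets $U$. Let $V$ be the set of lines of the three types. Write $u_i=(2^i,0)$, and let $v^*$ be the line $\lambda_1=0$.

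Let $B$ be the bipartite graph on $U\cup V$ that joins each point to the three lines through it and has two *extra edges* $u_0v^*$ and $u_nv^*$. It has $O(n)$ edges.

**Lemma 2.** *Let $G$ contain $B$. Suppose that each line is declared single or double, all lines of type 1 being single, and that $P_G(D,L)$ has a face $\Phi$ with the following properties.*

*(a) The vertices of $\Phi$ are given by distinct solutions: a solution $F_{uv}$ for every edge $uv$ of $B$, and a further solution $F'_{uv}$ when $v$ is double. If $v$ is double, $F_{uv}$ and $F'_{uv}$ are exactly those among them that contain $uv$.*

*(b) There are linearly independent vectors $X_u,Y_u$ ($u\in U$) and $R_v$ ($v\in V$) in $\mathbb R^E$, all zero on the edges of $B$ at double lines, such that each $X_u$ is a unit vector and, for every edge $uv$ of $B$ with $v$ of type $j$,*

$$\lambda_j(X_u,Y_u)+R_v=\begin{cases}x^{F_{uv}}&\text{if $v$ is single},\\ x^{F_{uv}}-x^{F'_{uv}}&\text{if $v$ is double}.\end{cases}$$

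*Then $\kappa(P_G(D,L))\ge2^{n-1}$.*

**Proof.** Choose a linear function $\varphi$ on $\mathbb R^E$ such that $(\varphi(X_u),\varphi(Y_u))=u$ for each point $u$, and $\varphi(R_v)=-c$ for each line $v$ with equation $\lambda_j=c$. For each edge $uv$ at a double line, adjust the coefficient of $uv$ so that $\varphi(x^{F'_{uv}})=0$. This leaves the prescribed values unchanged.

Now $\varphi$ takes the values $1$ and $2^n$ at the solutions of the two extra edges, and it vanishes at all other vertices of $\Phi$. These other vertices therefore span a face $\Phi'$.

In any integer description of $P_G(D,L)$, some inequality $bx\ge\beta$ is tight on $\Phi'$ but not at $F_{u_0v^*}$. By (b), for every line $v$ of type $j$, the number $\lambda_j(bX_u,bY_u)$ is the same for all points $u$ on $v$. Let $\xi$ be this number for $v^*$, and let $\zeta$ be this number for the line $\lambda_2=0$. Put

$$f(u)=(bX_u-\xi,\ bY_u-\zeta).$$

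Then $\lambda_j\circ f$ is also constant on each line of type $j$.

We have $f(u_i)=(\xi_i,0)$ for some integer $\xi_i$. The type 3 line through $u_i$ gives $f(0,2^i)=(0,\xi_i)$. The lines of types 1 and 2 through $(2^i,2^i)$ then give $f(2^i,2^i)=(\xi_i,\xi_i)$. For $i<n$, this point shares a type 3 line with $u_{i+1}$. Hence $\xi_{i+1}=2\xi_i$.

The slack of $bx\ge\beta$ at $F_{u_0v^*}$ is $\xi_0$, so $\xi_0\ge1$ and $\xi_n\ge2^n$. Since $\xi_n$ is the difference of two entries of $b$, the lemma follows. ∎

**Theorem 7.** *Fix $D$ and $L$, and suppose that $L=3$ and $d\ge2$, or that $L\ge4$. For every $n\ge1$ there is a simple graph $G$ with $O(n)$ edges such that $\kappa(P_G(D,L))\ge2^{n-1}$.*

**Proof.** We construct a graph that contains $B$, with nonnegative weights on its edges. Edges of weight zero are called *free*. We take for $\Phi$ the face spanned by the solutions of minimum weight among those that contain all free edges. Such a solution will be specified by listing its edges of positive weight. A line is double if its edges in $B$ have positive weight, and single otherwise.

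A *detour of weight $w$* between two nodes is a path of length 2 through a new node, with one edge of weight $w$ and one free edge. A *private path* for a demand is a path of $L$ free edges that joins its two nodes through new nodes. An $L$-path between terminals that uses an edge of a private path must be that whole path.

We select one or two demands and give every other demand two private paths. The other demands can then be ignored. In the tables below, a dash means that the edge or detour is absent.

**CASE 1.** $L=3$, and $D$ contains two demands $\{s,t_1\}$ and $\{s,t_2\}$.

Add a node $z$, with an edge $sz$ of weight 12 and free edges $zt_1$ and $zt_2$. For each point $u$, add an edge $su$ of weight 6, a free edge $ut_2$, and a detour of weight 2 from $u$ to $t_2$. Call the edge of positive weight in this detour $g_u$. The weights at a line $v$ are as follows.

| type of $v$ | edges $uv$ | $sv$ | $vt_1$ | detour from $v$ to $t_1$ |
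|---|---|---|---|---|
| 1 | 0 | – | 8 | – |
| 2 | 6 | 10 | 2 | 0 |
| 3 | 5 | 9 | 4 | 0 |

The 3-paths from $s$ to $t_1$ are:

- $(s,z,t_1)$;
- an edge $sv$ followed by $vt_1$ or by the detour;
- $(s,u,v,t_1)$, of weight 14, 14 or 15 according as $v$ has type 1, 2 or 3.

The 3-paths from $s$ to $t_2$ are:

- $(s,z,t_2)$;
- an edge $su$ followed by $ut_2$ or by the detour;
- $(s,v,u,t_2)$, of weight 16 or 14 according as $v$ has type 2 or 3.

Consider the union of a path $P$ from the first list and a path $P'$ from the second. If their first edges differ, the union weighs more than 14. Indeed, these two edges alone weigh at least 15 unless both lead to points, and in that case the union weighs at least $14+6$. If both paths start with $sz$, the union weighs 12. If they have another first edge in common, it weighs at least 14. Equality holds exactly in two situations:

- $P=(s,u,v,t_1)$ and $P'=(s,u,t_2)$, with $v$ of type 1 or 2;
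- $P'=(s,v,u,t_2)$ with $v$ of type 3, and $P$ is $sv$ followed by the detour.

Now take a solution, with edge-disjoint paths $P_1,P_2$ to $t_1$ and edge-disjoint paths $P_1',P_2'$ to $t_2$. An edge shared by some $P_i$ and some $P'_j$ is either the first edge of both or an edge of $B$.

Suppose that no edge of $B$ is shared. We can then number the paths so that $P_1\cup P'_1$ and $P_2\cup P'_2$ are edge-disjoint. At most one of these unions contains $sz$. So the solution weighs at least $12+14=26$. Equality requires one union to pass through $z$ and the other to be one of the unions of weight 14 above.

Suppose that an edge $uv$ of $B$ is shared, say $P_1=(s,u,v,t_1)$ and $P_1'=(s,v,u,t_2)$. Then $v$ has type 2 or 3, and $P_1\cup P_1'$ weighs 24. The path $P_2'$ cannot start with $sv$. If it does not start with $su$, it adds weight at least 6. If it does, it cannot use $ut_2$, so it uses $g_u$ and adds weight 2. Taking for $P_2$ the edge $sv$ followed by the detour then gives a solution of weight 26.

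The minimum weight is therefore 26, and the vertices of $\Phi$ are the following.

| type of $v$ | $F_{uv}$ | $F'_{uv}$ |
|---|---|---|
| 1 | $sz,\ su,\ vt_1$ | |
| 2 | $su,\ g_u,\ uv,\ sv,\ vt_1$ | $sz,\ su,\ uv,\ vt_1$ |
| 3 | $su,\ g_u,\ uv,\ sv,\ vt_1$ | $sz,\ sv,\ uv$ |

Take $X_u=x^{su}$ and $Y_u=x^{g_u}$.

**CASE 2.** $L=3$, and $D$ contains two disjoint demands $\{s_1,t_1\}$ and $\{s_2,t_2\}$.

Give each of them one private path, so that each needs one further path. Add a free edge $s_1s_2$. For each point $u$, add an edge $s_1u$ of weight 3 and an edge $ut_2$ of weight 1. The weights at a line $v$ are as follows.

| type of $v$ | edges $uv$ | $s_2v$ | $vt_1$ |
|---|---|---|---|
| 1 | 0 | 2 | 3 |
| 2 | 1 | 3 | 1 |
| 3 | 0 | – | 2 |

The further path $P$ of the first demand has the form $(s_1,u,v,t_1)$ or $(s_1,s_2,v,t_1)$. The further path $P'$ of the second has the form $(s_2,s_1,u',t_2)$ or $(s_2,v',u',t_2)$. The last edge of $P'$ has weight 1 and is not in $P$.

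If $P=(s_1,u,v,t_1)$, its weight is 6, 5 or 5 according to the type of $v$. So $P\cup P'$ weighs at least 6. Equality holds exactly when $v$ has type 2 or 3 and $P'=(s_2,s_1,u,t_2)$.

If $P=(s_1,s_2,v,t_1)$, its weight is 5 or 4 according as $v$ has type 1 or 2. If $P'$ does not start with $s_2v$, it adds weight at least 3. If it does, the union weighs exactly 6.

The vertices of $\Phi$ are therefore the following.

| type of $v$ | $F_{uv}$ | $F'_{uv}$ |
|---|---|---|
| 1 | $ut_2,\ s_2v,\ vt_1$ | |
| 2 | $s_1u,\ ut_2,\ uv,\ vt_1$ | $s_2v,\ ut_2,\ uv,\ vt_1$ |
| 3 | $s_1u,\ ut_2,\ vt_1$ | |

Take $X_u=x^{ut_2}$ and $Y_u=x^{s_1u}$.

**CASE 3.** $L\ge4$.

Select a demand $\{s,t\}$ and give it one private path. Join $t$ to a node $t'$ by a path of $L-4$ free edges, with $t'=t$ if $L=4$. What is still needed is a 4-path from $s$ to $t'$. For each point $u$, add an edge $su$ of weight 2 and a detour of weight 1 from $s$ to $u$, whose edge of positive weight is $g_u$. The weights at a line $v$ are as follows, where $g_v$ denotes the edge of positive weight in its detour.

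| type of $v$ | edges $uv$ | $vt'$ | detour from $v$ to $t'$ |
|---|---|---|---|
| 1 | 0 | 3 | – |
| 2 | 1 | 2 | 1 |
| 3 | 0 | – | 2 |

The required path uses exactly one edge of $B$ and at most one detour. It weighs 5 if it uses no detour, and 4 otherwise. The vertices of $\Phi$ are therefore the following.

| type of $v$ | $F_{uv}$ | $F'_{uv}$ |
|---|---|---|
| 1 | $g_u,\ vt'$ | |
| 2 | $su,\ uv,\ g_v$ | $g_u,\ uv,\ vt'$ |
| 3 | $su,\ g_v$ | |

Take $X_u=x^{g_u}$ and $Y_u=x^{su}-x^{g_u}$.

In each of the three cases, the last table shows that property (a) of Lemma 2 holds. It also shows that the identity in (b) holds, with a remainder $R_v$ that depends only on $v$ and vanishes on the edges of $B$ at double lines. Each $R_v$ is nonzero on an edge of positive weight attached to $v$, directly or in its detour, on which all the other vectors vanish. So the vectors are linearly independent, and Lemma 2 applies. ∎

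Adding edges to $G$ cannot decrease $\kappa$, because the old polytope is obtained from the new one by setting variables to zero. Thus, in the cases of Theorem 7, complete simple graphs have facets whose coprime integer coefficients reach $2^{\Omega(|N|)}$.

## 6. CHVÁTAL RANK

The lower bound in the next lemma is due to Benchetrit et al. [2]. The upper bound combines their induction on the right-hand side with the bit scaling of Eisenbrand and Schulz [11], and uses the small size of minimal solutions.

**Lemma 3.** *Let $L\in\{2,3\}$, and suppose that $P=P_G(D,L)$ is nonempty. Put $\kappa=\kappa(P)$ and $\nu=2Ld$. The Chvátal rank $r$ of $Q=Q_G(D,L)$ satisfies*

$$\frac{\log\kappa}{\log m}\le r\le\nu\,(\lceil\log\kappa\rceil+1).$$

**Proof.** By [2, Lemma 5], if a polyhedron in $\mathbb R^m$ has an integer description with left-hand coefficients at most $K$ in absolute value, then its Chvátal closure has one with left-hand coefficients at most $mK$. Since (1)–(3) have coefficients $0,\pm1$, we get $\kappa\le m^r$.

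For the upper bound, let $\beta(a)=\min\{ax:x\in P\}$. Call a polytope *$q$-good* if it satisfies $ax\ge\beta(a)$ for all $a\in\{0,\dots,q\}^E$. We will use the fact that, for integer $a$ and $\gamma$, if $ax>\gamma-1$ throughout $Q^{(i)}$, then $ax\ge\gamma$ on $Q^{(i+1)}$.

**Claim 1.** $Q^{(\nu)}$ is 1-good.

*Proof.* Since $\beta(x^S)\le\nu$ for all $S\subseteq E$, it suffices to show by induction on $i\ge1$ that a valid inequality $x(S)\ge i$ holds on $Q^{(i-1)}$.

Let $i=1$. Then $E\setminus S$ is not a solution. By Theorem 1, some cut or path-cut $C$ has $|C\setminus S|\le1$. Hence $x(S)\ge x(C)-1\ge1$ on $Q$.

Let $i\ge2$. By induction, every $x\in Q^{(i-2)}$ satisfies $x(S\setminus\{e\})\ge i-1$ for all $e\in S$. Taking $e\in S$ with $x(e)>0$ gives $x(S)>i-1$, which completes the induction. □

**Claim 2.** If $R=Q^{(j)}$ is $q$-good, then $R^{(\nu)}$ is $2q$-good.

*Proof.* Write $a\in\{0,\dots,2q\}^E$ as $a=2b+x^S$, with $b$ integer. Then $b+x^S\in\{0,\dots,q\}^E$. A solution that is optimal for $b$ and has at most $\nu$ edges shows that

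$$2\beta(b)\le\beta(a)\le2\beta(b)+\nu.$$

So it suffices to prove the following by induction on $i\ge0$: if $S'\subseteq S$, $a'=2b+x^{S'}$ and $\gamma=2\beta(b)+i$, and if $a'x\ge\gamma$ is valid for $P$, then it holds on $R^{(i)}$.

For $i=0$, this follows from $bx\ge\beta(b)$. Let $i\ge1$ and $x\in R^{(i-1)}$. For each $e\in S'$, the inequality $(a'-x^e)x\ge\gamma-1$ is valid for $P$, so it holds at $x$ by induction. If $x(e)>0$ for some $e\in S'$, then $a'x>\gamma-1$. Otherwise, since $R$ is $q$-good,

$$a'x=2(b+x^{S'})x\ge2\beta(b+x^{S'})\ge\beta(a')\ge\gamma .$$

Thus $a'x>\gamma-1$ throughout $R^{(i-1)}$, and $a'x\ge\gamma$ holds on $R^{(i)}$. □

By the two claims, $Q^{(\nu(\lceil\log\kappa\rceil+1))}$ is $\kappa$-good. Take an inequality $bx\ge\beta$ of a description of $P$ that attains $\kappa$, and split $b=b^+-b^-$ into its positive and negative parts. Since supersets of solutions are solutions, $b^+x\ge\beta+b^-(E)$ is valid for $P$. Together with (3), it implies $bx\ge\beta$. Hence a $\kappa$-good polytope that lies between $P$ and $Q$ equals $P$. ∎

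If $P_G(D,L)$ is empty and $L\in\{2,3\}$, then $Q_G(D,L)$ is empty too, for otherwise it would contain $x^E$. Its rank is then zero.

**Theorem 8.**

*(i) For $L=2$, the Chvátal rank of $Q_G(D,2)$ is at most $2^{O(d\log(d+1))}$ on every graph. For $d$ rooted demands, it is $2^{\Omega(d)}$ on some simple graphs.*

*(ii) Fix $D$ with $d\ge2$, and let $L=3$. Over graphs with at most $m$ edges, the largest value of $\kappa(P_G(D,3))$ is $2^{\Theta(m)}$, and the largest Chvátal rank of $Q_G(D,3)$ lies between $\Omega(m/\log m)$ and $O(m)$.*

**Proof.** Statement (i) follows from Theorems 5 and 6 and Lemma 3. For (ii), by Theorem 7 and Lemma 3, it remains to prove $\kappa\le2^{O(m)}$ for a nonempty polytope.

Fix at 1 the edges that belong to all solutions. In the other coordinates the polytope is full dimensional. Let $ax\ge\alpha$ define a nontrivial facet in these coordinates, and let $S$ be the support of $a$. The ratios $a(e)/\alpha$ are determined by $|S|$ linearly independent equations $a(F\cap S)=\alpha$, with $F$ a tight solution.

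Each such $F$ contains a solution with at most $\nu=6d$ edges. This smaller solution must contain $F\cap S$, or it would violate the inequality. So each equation has at most $\nu$ terms. By Cramer's rule and Hadamard's inequality, the facet has an integer form with coefficients at most $(\nu+1)^{m/2}$. ∎

**Proof of Theorem 2.** Statement (iii) implies (i), by Theorem 5 for $L=2$ and by Theorem 1 for $L=3$ and $d=1$. Statement (i) clearly implies (ii), and (ii) implies (iii) by Theorem 7. For $L\in\{2,3\}$, Lemma 3 shows that (ii) implies (iv). If (iii) fails, then $L=3$ and $d\ge2$, so (iv) fails by Theorem 8(ii). ∎

## 7. CONCLUDING REMARKS

We have determined for which fixed demand sets and hop limits the THNDP polytope is described by finitely many partition templates. For $L=2$ and two rooted demands in a simple graph, one extension of the double cut and triple path-cut inequalities completes the description. For $L=3$ and the same two demands, no finite list of templates and no bounded number of Chvátal–Gomory rounds is enough. These results concern exact descriptions, and say nothing against the computational value of the known inequalities.

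Theorems 6 and 7 also hold when each demand requires $k$ edge-disjoint $L$-paths, for any fixed $k\ge2$. It suffices to add $k-2$ further private paths for every demand.

Two quantitative gaps remain. For $L=2$, the worst-case coefficients lie between $2^{2^{\Omega(d)}}$ and $2^{2^{O(d\log d)}}$. For $L=3$, our bounds on the Chvátal rank differ by a factor of $\log m$. Theorem 5 also does not list its templates. The next cases to make explicit for $L=2$ are two rooted demands with parallel edges, two disjoint demands, and three rooted demands.

## REFERENCES

[1] M.O. Ball, W. Liu, and W.R. Pulleyblank, Two terminal Steiner tree polyhedra, Report 87466-OR, Institut für Ökonometrie und Operations Research, Universität Bonn, 1987.

[2] Y. Benchetrit, S. Fiorini, T. Huynh, and S. Weltge, Characterizing polytopes in the 0/1-cube with bounded Chvátal-Gomory rank, Math Oper Res 43 (2018), 718–725; arXiv:1611.06593.

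[3] F. Bendali, I. Diarrassouba, A.R. Mahjoub, and J. Mailfert, The k edge-disjoint 3-hop-constrained paths polytope, Discrete Optim 7 (2010), 222–233.

[4] M. Conforti and V. Kaibel, Steiner cut dominants, arXiv:2209.14802, 2022.

[5] G. Dahl, Notes on polyhedra associated with hop-constrained paths, Oper Res Lett 25 (1999), 97–100.

[6] G. Dahl, N. Foldnes, and L. Gouveia, A note on hop-constrained walk polytopes, Oper Res Lett 32 (2004), 345–349.

[7] G. Dahl, D. Huygens, A.R. Mahjoub, and P. Pesneau, On the k edge-disjoint 2-hop-constrained paths polytope, Oper Res Lett 34 (2006), 577–582.

[8] J.A. De Loera and S. Onn, All linear and integer programs are slim 3-way transportation programs, SIAM J Optim 17 (2006), 806–821.

[9] I. Diarrassouba, H. Kutucu, and A.R. Mahjoub, Two node-disjoint hop-constrained survivable network design and polyhedra, Networks 67 (2016), 316–337.

[10] I. Diarrassouba, A.R. Mahjoub, and I.M. Almudahka, Optimization algorithms for the k edge-connected L-hop-constrained network design problem, Soft Computing (2024), doi:10.1007/s00500-023-09541-7.

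[11] F. Eisenbrand and A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica 23 (2003), 245–261.

[12] M. Fischetti, Facets of two Steiner arborescence polyhedra, Math Program 51 (1991), 401–419.

[13] M. Grötschel and R. Stephan, Characterization of facets of the hop constrained chain polytope via dynamic programming, Discrete Appl Math 162 (2014), 229–246.

[14] R. Hemmecke and R. Schultz, Decomposition of test sets in stochastic integer programming, Math Program 94 (2003), 323–341.

[15] D. Huygens, M. Labbé, A.R. Mahjoub, and P. Pesneau, The two-edge connected hop-constrained network design problem: Valid inequalities and branch-and-cut, Networks 49 (2007), 116–133.

[16] D. Huygens, A.R. Mahjoub, and P. Pesneau, Two edge-disjoint hop-constrained paths and polyhedra, SIAM J Discrete Math 18 (2004), 287–312.
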